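# An exactly solvable phase of network dismantling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dismantling number of a network is the smallest fraction of nodes whose deletion leaves only small components. For random graphs it has been estimated with the cavity method, but to our knowledge no exact value was known for any supercritical Erdős–Rényi graph. We give an explicit lower bound for the configuration model with any supercritical degree distribution of finite mean, and prove that it is the true value if and only if one explicit inequality holds. When the inequality holds, a linear-time algorithm comes within any prescribed error of the optimum. For Erdős–Rényi graphs of mean degree $d>1$ it holds precisely when $d\le 2e/3$, and the dismantling number is singular at $2e/3$. For a family of supercritical power laws with exponent $2<\gamma<4$ it holds precisely when $\gamma\ge3$. Two published cavity estimates turn out to lie below the true values. Outside the solvable phase we obtain only bounds.

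## I. Introduction

A network usually works, or spreads an infection, through its giant component. Planning an attack or a vaccination campaign therefore leads to the same question: how few nodes must be deleted to destroy that component? For random deletions the answer is given by percolation theory. For optimal deletions it is the value of a hard optimization problem, known as dismantling [1,2] or optimal percolation [3].

Let $G$ be a graph on $N$ vertices. A vertex set is *$C$-dismantling* if its deletion leaves no component with more than $C$ vertices, and *decycling* if its deletion leaves a forest. We write $\mathrm{dis}(G,C)$ and $\mathrm{dec}(G)$ for the smallest sizes of such sets. On sparse random graphs the two agree to leading order as $C$ grows [2].

Braunstein, Dall'Asta, Semerjian and Zdeborová [1] asked what this common value is for a given degree distribution, and how close efficient algorithms come to it. They estimated it by solving cavity equations numerically, following [4,5], and designed a Min-Sum heuristic whose output is slightly larger. Simpler greedy heuristics were introduced and analysed in [6,7].

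Exact results are scarce. Random cubic graphs have decycling fraction $1/4$ [8], and the preprint [9] obtains $1/3$ for random 4-regular graphs. In both cases the answer is the elementary bound given by counting edges. There are also asymptotics for large degree [10], and a leading-order expansion at the percolation threshold [1]. For vertex cover, the case $C=1$, much more is known: the leaf removal of Karp and Sipser solves the problem on Erdős–Rényi graphs up to mean degree $e$, where a phase transition occurs [11,12]. This paper establishes a counterpart of that theory for dismantling and decycling.

## II. Main contribution

Let $q=(q_k)$ be a degree distribution with finite mean $d>0$ and generating function $g$, and let $D$ have law $q$. Let $G_N$ be the configuration multigraph, a uniform pairing of $2M$ half-edges, for degree sequences whose empirical law tends to $q$ and whose mean tends to $d$. Loops and double edges count as cycles. "Whp" means with probability tending to one as $N\to\infty$. Section III shows that the decycling and dismantling fractions have a common limit $\theta(q)$.

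Call $q$ *supercritical* if $\mathbb E[D(D-2)]>0$, the value $+\infty$ being allowed. Put
$$\pi_j(x)=\mathbb P(\mathrm{Bin}(D,x)=j)=\frac{x^j}{j!}\,g^{(j)}(1-x).$$
For supercritical $q$ the equation
$$2\pi_2(p)+3\pi_3(p)=d\,p^2 \tag{1}$$
has a unique solution $p\in(0,1]$ (Section IV A). Write $\pi_j=\pi_j(p)$ and
$$\theta_*(q)=\frac{\pi_3}{4}+\sum_{j\ge4}\pi_j . \tag{2}$$

**Theorem 1.** *Let $q$ be supercritical with finite mean. If $4\pi_4\le\pi_3$, then $\theta(q)=\theta_*(q)$. If $4\pi_4>\pi_3$, then $\theta(q)>\theta_*(q)$.*

**Theorem 2.** *Let $q$ be supercritical with finite mean and $4\pi_4\le\pi_3$, and let $\varepsilon>0$. There are a constant $C$ and a randomized algorithm, depending on $q$ and $\varepsilon$, that runs on $G_N$ in time $O(N)$ and returns a set that is both decycling and $C$-dismantling. Whp this set has at most $(\theta(q)+\varepsilon)N$ vertices.*

The algorithm has three stages.

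1. **One-bit message passing.** A Min-Sum iteration gives each vertex an integer score. Vertices of score at least 4 are deleted.
2. **Constrained cubic decycling.** The vertices of score 3 form a hidden cubic graph with side constraints. A greedy procedure deletes a quarter of them.
3. **Tree breaking.** The few remaining cycles are opened and the trees are cut into small pieces.

Two examples show what the theorems give.

- An Erdős–Rényi graph of mean degree $1.5$ has dismantling number $0.01331\ldots$ The cavity estimate in [1] is $0.0125$, and Min-Sum reaches $0.0135$. Most of that gap is thus due to the estimate.
- The scale-free network with $q_k=4/[k(k-1)(k-2)]$ for $k\ge3$ has dismantling number exactly $1/(2e)$.

## III. From dismantling to edge assignment

An *assignment* gives each edge to one of its two half-edges. The *load* of a vertex is the number of edges it receives. Let $\Phi(G)$ be the minimum, over assignments, of the number of vertices of load at least 2.

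A graph has an assignment with all loads at most 1 exactly when it is a *pseudoforest*, meaning that each component has at most one cycle. So $\Phi(G)$ is also the least number of vertices whose deletion leaves a pseudoforest. This relaxation of decycling is the one used by Zhou [4]; see also [13].

Let $\widetilde D$ have law $\mathbb P(\widetilde D=k)=(k+1)q_{k+1}/d$. Let $\mathcal T$ be the Galton–Watson tree with offspring $D$ at the root and $\widetilde D$ elsewhere. We use local convergence [14, Ch. 4]: the average over vertices of $G_N$ of a bounded function of a fixed-radius neighbourhood converges in probability to its mean at the root of $\mathcal T$. This also holds with i.i.d. labels on half-edges and, by uniform integrability, for functions bounded by the degree.

**Proposition 3.** *For every $q$ of finite positive mean, $\Phi(G_N)/N$ and $\mathrm{dec}(G_N)/N$ converge in probability to the same constant $\theta(q)$, which is convex in $q$. For fixed $C$, whp*
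$$\theta(q)-o(1)\le \frac{\mathrm{dis}(G_N,C)}N\le\theta(q)+\frac1{C+1}+o(1).$$

*Proof.* Let $u_v\in\{0,1\}$ be the increase of $\Phi$ when one extra unit of load is imposed on $v$. A new edge goes to one of its ends, so
$$\Phi(G+vw)-\Phi(G)=\min(u_v,u_w). \tag{3}$$
This matrix is bounded and positive semidefinite, and $\Phi$ is additive over disjoint unions. Salez [15, Thm. 1] proved that an additive parameter with bounded, conditionally negative semidefinite edge increments has an almost sure limit per vertex on $G_N$, and that the limit is concave in $q$. We apply this to $-\Phi$.

The rest follows [2]. Let $Y_L$ count the vertices on cycles of length at most $L$. By local convergence $Y_L=o(N)$ whp. The cycles of a pseudoforest are disjoint, so $\Phi\le\mathrm{dec}\le\Phi+Y_L+N/L$ for every $L$. Also $\mathrm{dec}\le\mathrm{dis}(\cdot,C)+Y_C$. Finally, scan a forest upward from its leaves and delete a vertex whenever its remaining subtree has more than $C$ vertices. This takes linear time and gives $\mathrm{dis}(\cdot,C)\le\mathrm{dec}+N/(C+1)$. ∎

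In particular, the second moment assumed in [1] is not needed for the equivalence of the two problems.

## IV. Decycling random networks

From now on $q$ is supercritical. We will use the identities
$$\mathbb P(\mathrm{Bin}(\widetilde D,p)=j)=\frac{(j+1)\pi_{j+1}}{dp},\qquad 
\mathbb E\big[\widetilde D\,\mathbb 1\{\mathrm{Bin}(\widetilde D-1,p)=j\}\big]=\frac{(j+1)(j+2)\pi_{j+2}}{dp^2}. \tag{4}$$

### A. A lower bound

Suppose that a vertex may refuse its $i$-th edge by paying a price $u_i\in[0,1]$. It either accepts all its edges at cost 1, or accepts the dearest and pays for the others. Its least cost is
$$\psi(u_1,\dots,u_k)=\min\Big\{1,\ \sum_i u_i-\max_i u_i\Big\},$$
with $\psi=0$ when $k=0$.

**Proposition 4.** *Let $U_1,U_2,\dots$ be i.i.d. with any law $\mu$ on $[0,1]$, independent of $D$. Then*
$$\theta(q)\ge\mathcal B(\mu):=\mathbb E\,\psi(U_1,\dots,U_D)-\frac d2\,\mathbb E\min(U_1,U_2).$$

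This is a replica symmetric bound in the sense of [16]. It is proved in Appendix A.

For $\mu=(1-x)\delta_0+x\delta_{1/2}$ the bound equals
$$B_q(x)=\tfrac12\pi_2(x)+\sum_{j\ge3}\pi_j(x)-\tfrac14dx^2 .$$
The derivative of $\sum_{i\ge j}\pi_i(x)$ is $j\pi_j(x)/x$. Hence $B_q'(x)=x\,\ell_q(x)/2$, where
$$\ell_q(x)=g''(1-x)+\tfrac x2\,g'''(1-x)-g'(1). \tag{5}$$
Equation (1) says that $\ell_q(p)=0$. On $(0,1)$ we have $\ell_q'(x)=-\frac12[g'''(1-x)+xg^{(4)}(1-x)]<0$. Moreover $\ell_q(0+)\ge\mathbb E[D(D-2)]>0$ and $\ell_q(1)=2q_2+3q_3-d\le0$. So $p$ exists and is unique. Substituting (1) gives $B_q(p)=\theta_*(q)$, and therefore
$$\theta(q)\ge\theta_*(q). \tag{6}$$

### B. Strict inequality when $4\pi_4>\pi_3$

We improve the bound by allowing the price $1/4$. Refining the grid of cavity fields is a device familiar from random satisfiability [17].

Here $p<1$, because $p=1$ forces $q_k=0$ for $k\ge4$ and hence $\pi_4=0$. For small $s\ge0$ put
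$$\mu_s=(1-p)\delta_0+p\delta_{1/2}+s\nu,\qquad \nu=2\delta_{1/4}-\delta_0-\delta_{1/2}.$$
We have $\psi=1$ as soon as five prices are nonzero. So $\mathcal B(\mu_s)$ is a polynomial in $s$ and in finitely many derivatives of $g$ at $1-p-s$. It is analytic near $s=0$ and can be differentiated term by term.

Let $\psi_j(u)$ and $\psi_j(u,u')$ be the values of $\psi$ when the remaining prices consist of $j$ halves and any number of zeros. For $u,u'\in[0,\frac12]$ they are:

| | $j=0$ | $j=1$ | $j=2$ | $j\ge3$ |
|---|---|---|---|---|
| $\psi_j(u)$ | $0$ | $u$ | $\frac12+u$ | $1$ |
| $\psi_j(u,u')$ | $\min(u,u')$ | $u+u'$ | $\min(1,\frac12+u+u')$ | $1$ |
| $\iint\psi_j\,d\nu\,d\nu$ | $\frac12$ | $0$ | $\frac12$ | $0$ |

The measure $\nu$ annihilates affine functions on $[0,\frac12]$. These include $\psi_j(u)$, $\min(u,0)$ and $\min(u,\frac12)$, so the first derivative of $\mathcal B(\mu_s)$ vanishes at $s=0$. By (4) and (1),
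$$\frac{d^2}{ds^2}\mathcal B(\mu_s)\Big|_{s=0}=\frac{2\pi_2+12\pi_4}{2p^2}-\frac d2=\frac{3(4\pi_4-\pi_3)}{2p^2}>0. \tag{7}$$
Thus $\theta(q)\ge\mathcal B(\mu_s)>\theta_*(q)$ for small $s>0$. This proves the second statement of Theorem 1.

*In the rest of Section IV we assume $4\pi_4\le\pi_3$.*

### C. Min-Sum with one-bit messages

Forcing one more edge on a vertex raises its cost by $\min\{1,\sum_i u_i\}-\psi(u_1,\dots,u_k)$. If all prices are $0$ or $\frac12$, this increase is $\frac12$ when one or two of them equal $\frac12$, and $0$ otherwise. This suggests the following iteration.

Let $\sigma$ attach an *input* bit $\sigma_h$ to each half-edge $h$. The *score* of a vertex is the sum of its inputs, and $V_j$ is the set of vertices of score $j$. The *output* $\hat\sigma_h$ is 1 if the other inputs at the vertex of $h$ sum to 1 or 2, and is 0 otherwise. The *type* of $h$ is the word $\sigma_h\hat\sigma_h$:

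| score of the vertex | 0 | 1 | 2 | 3 | $\ge4$ |
|---|---|---|---|---|---|
| type if $\sigma_h=1$ | – | 10 | 11 | 11 | 10 |
| type if $\sigma_h=0$ | 00 | 01 | 01 | 00 | 00 |

An edge is *consistent* if the input at each end equals the output at the other. A consistent edge joins two half-edges of type 00 (a *00-edge*), two of type 11 (an *11-edge*), or one of type 10 and one of type 01.

Start from i.i.d. Bernoulli($p$) inputs $\sigma^0$. Set $\sigma^{t+1}_h=\hat\sigma^t_{\bar h}$, where $\bar h$ is the partner of $h$. Write $p_1=p$ and $p_0=1-p$.

**Lemma 5.** *Fix $t$ and take $\sigma=\sigma^t$. In probability, $|V_j|/N\to\pi_j$ and the fraction of half-edges of type $ab$ tends to $p_ap_b$. Whp at most $(2\delta_t+o(1))M$ edges are inconsistent, where $\delta_t\to0$ as $t\to\infty$.*

### D. Reduction to a constrained cubic graph

The next definitions apply to any $\sigma$ and any integer $L$. Let $X$ be the set of vertices that

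- are incident with an inconsistent edge, or
- have degree greater than $L$, or
- lie in a component of $G[V_0]$ with more than $L$ vertices, or
- lie on a cycle of at most $L+1$ 00-edges whose vertices all have degree at most $L$.

All edges inside $V_0$ are 00-edges. So the components of $G[V_0\setminus X]$ are trees with at most $L$ vertices.

Put $A_0=V_3\setminus X$. The *constraint graph* $H$ is the multigraph on $A_0$ with one edge for each path of 00-edges that has distinct ends in $A_0$ and interior, possibly empty, in $V_0\setminus X$. It is loopless, with degrees at most $L^3$. We write $e(H)$ for its number of edges.

**Lemma 6.** *Let $S_3\subseteq A_0$ be a vertex cover of $H$, and put $S=X\cup V_{\ge4}\cup S_3$. Suppose that the 11-edges can be assigned so that each vertex outside $S$ receives at most one. Then $G-S$ is a pseudoforest.*

*Proof.* Every edge of $G-S$ is consistent. Assign the 11-edges as in the hypothesis; they go to $V_2\cup V_3$. Give each 10–01 edge to its 10 end. That end lies in $V_1$, and a vertex of $V_1$ has only one such half-edge.

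It remains to give the 00-edges to $V_0$. None has both ends in $A_0\setminus S_3$, and each tree of $G[V_0\setminus X]$ has at most one edge to $A_0\setminus S_3$. Otherwise there would be an uncovered edge of $H$, or a short cycle excluded by the definition of $X$. Root each tree at the end of its edge to $A_0\setminus S_3$, and give that edge to the root. If there is no such edge, root the tree anywhere. Give each tree edge to the child. All loads are now at most 1. ∎

**Lemma 7.** *Take $\sigma=\sigma^t$. For all fixed $t$ and $L$, whp*
$$e(H)\le\Big(\frac{8\pi_4^2}{3\pi_3}+o(1)\Big)N\le\Big(\frac{\pi_3}6+o(1)\Big)N. \tag{8}$$
*For any $\varepsilon>0$, if $t$ is large and then $L$ is large, whp $|X|\le\varepsilon N$.*

Note that $\pi_3>0$. This is clear if $p<1$, and if $p=1$ then $q$ has no mass above 3, so $\pi_3=q_3>0$.

In the graph of 11-edges, vertices of $A_0$ have degree 3 and vertices of $V_2\setminus X$ have degree 2. Its other half-edges belong to $X$. There are at most $3|X|$ of these, and we call them *loose*: they can receive their edges for free.

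To *smooth* a vertex with two half-edges, delete both and pair their partners. If the two were paired together, simply delete them. Smoothing is a standard step in decycling (see [9]), and it has two properties.

- It sends a uniform pairing to a uniform pairing, since all outcomes have equally many preimages.
- Any assignment after smoothing lifts to one in which the smoothed vertex has load 1 and all other loads are unchanged.

After smoothing $V_2\setminus X$ we are in the setting of the following lemma, which is the core of the upper bound.

**Lemma 8.** *Consider a set $A_0$ of $n$ vertices with three half-edges each, a set $Q_0$ of loose half-edges, a pairing of all these half-edges, and a loopless multigraph $H$ on $A_0$. A deterministic linear-time procedure returns a vertex cover $S_3$ of $H$ such that some assignment of the pairing has load at most 1 on $A_0\setminus S_3$.*

*For every $\varepsilon\in(0,1)$ there are $\eta,c>0$ such that the following holds for all large $n$, with the procedure tuned to $\varepsilon$. If $|Q_0|\le\eta n$, if $H$ is any fixed multigraph with $e(H)\le(\frac16+\eta)n$, and if the pairing is uniform, then $|S_3|\le(\frac14+2\varepsilon)n$ with probability at least $1-e^{-cn}$.*

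So a random cubic graph absorbs up to $n/6$ arbitrary covering constraints at no extra cost. By (8), this is exactly the number that appears when $4\pi_4=\pi_3$.

### E. Proof of Theorems 1 and 2

The bits $\sigma^t$ depend on the graph, so their 11-edges need not be uniformly paired. We handle this by a union bound over all approximate fixed points, in the spirit of the planting argument of [18].

Call $\sigma$ *$\zeta$-good* if at most $\zeta M$ edges are inconsistent and, for each type $ab$, the number of half-edges of that type is within $\zeta M$ of $2Mp_ap_b$.

**Lemma 9.** *For fixed $\zeta$ and large $N$, the expected number of $\zeta$-good $\sigma$ on $G_N$ is at most $e^{\omega(\zeta)M}$, where $\omega(\zeta)\to0$ as $\zeta\to0$.*

Fix $\varepsilon\in(0,1)$ and take $\eta,c$ from Lemma 8. Choose $\zeta$ with $d\,\omega(\zeta)<c\pi_3/2$. By Lemmas 5 and 7 we can choose $t$, and then $L$, so that whp $\sigma^t$ is $\zeta$-good and satisfies
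$$|X|\le\varepsilon N,\qquad n:=|A_0|\ge\tfrac12\pi_3N,\qquad 3|X|\le\eta n,\qquad e(H)\le(\tfrac16+\eta)n. \tag{9}$$

Now fix a deterministic $\sigma$, and reveal every edge of $G_N$ that is not an 11-edge. This determines $X$ and $H$, and whether $\sigma$ is $\zeta$-good and satisfies (9). The unrevealed half-edges all have type 11, and their pairing is uniform. If (9) holds, Lemma 8 applies after smoothing, and the procedure exceeds $(\frac14+2\varepsilon)n$ with conditional probability at most $e^{-c\pi_3N/2}$.

Sum over $\sigma$. The probability that the procedure fails in this way for some $\zeta$-good $\sigma$ satisfying (9) is at most $e^{\omega(\zeta)M-c\pi_3N/2}$, which tends to 0. So whp it succeeds for $\sigma^t$. By Lemma 6 the set $S=X\cup V_{\ge4}\cup S_3$ leaves a pseudoforest, and whp
$$|S|\le(\theta_*(q)+3\varepsilon+o(1))N.$$
Since $\varepsilon$ is arbitrary, this and (6) complete the proof of Theorem 1.

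For Theorem 2, delete one vertex from each remaining cycle and cut the trees as in Proposition 3. Whp this adds at most $N/(C+1)+o(N)$ vertices. For fixed $t$ and $L$ every step takes time $O(N)$. Take $C\ge1/\varepsilon$ and rescale $\varepsilon$. ∎

## V. Results for dismantling

### A. Erdős–Rényi graphs

Given its degrees, $G(N,d/N)$ is a uniform simple graph. Its degree distribution tends to the Poisson law with bounded second moment, so the corresponding configuration model is simple with probability bounded away from zero [19]. Our results therefore apply to it.

Write $\theta(d)$ and $\theta_*(d)$ for the Poisson case. With $\lambda=dp$ we have $\pi_j=e^{-\lambda}\lambda^j/j!$, and (1) and (2) become
$$d=\frac{2e^{\lambda}}{2+\lambda},\qquad \theta_*(d)=1-e^{-\lambda}\Big(1+\lambda+\frac{\lambda^2}2+\frac{\lambda^3}8\Big). \tag{10}$$
The criterion $4\pi_4\le\pi_3$ reads $\lambda\le1$.

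**Corollary 10.** *Let $d_c=2e/3\approx1.812$. Then $\theta(d)=\theta_*(d)$ for $1<d\le d_c$, and $\theta(d)>\theta_*(d)$ for $d>d_c$. There are $c_1,c_2>0$ such that, for small $\Delta>0$,*
$$c_1\Delta^3\le\theta(d_c+\Delta)-\theta_*(d_c+\Delta)\le c_2\Delta^2. \tag{11}$$

The bounds (11) are proved in Appendix D. Since $\theta_*$ is analytic on $(1,\infty)$, they show that $\theta$ is differentiable at $d_c$ but not three times differentiable. Optimal percolation thus has a continuous phase transition strictly above the ordinary threshold $d=1$. At that point $\theta(d_c)=1-21/(8e)$. Near $d=1$, formula (10) gives $\theta(1+\epsilon)=\epsilon^3/3-\epsilon^4+O(\epsilon^5)$, whose first term appears in [1].

| $d$ | $\lambda$ | $\theta(d)$, this paper | cavity estimate [1] | Min-Sum [1] |
|---|---|---|---|---|
| 1.5 | 0.70884 | $=0.01331\ldots$ | 0.0125 | 0.0135 |
| 2.5 | 1.46620 | $>0.09178$ | 0.0912 | 0.0936 |
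| 3.5 | 1.92766 | $>0.17348$ | 0.1753 | 0.1782 |
| 5 | 2.39728 | $>0.27292$ | 0.2789 | 0.2823 |

The first two cavity estimates are too low. They were extrapolated numerically from a finite time cutoff, so this need not reflect on the cavity method itself. In all four cases the reported Min-Sum value is within $3.5\%$ of our bound. For comparison, the rigorous lower bound of [1] at $d=3.5$ is $0.1411$.

### B. More general degree distributions

*Power laws.* Let $2<\gamma<4$, and suppose that $q_3>0$ and $q_{k+1}/q_k=(k+1-\gamma)/(k+1)$ for $k\ge3$. Then $q_k$ is of order $k^{-\gamma}$. The weights $q_0,q_1,q_2$ are arbitrary, provided that $q$ is supercritical. Here $g'''(x)=6q_3(1-x)^{\gamma-4}$, so $\pi_j=p^{\gamma-1}q_j$ for $j\ge3$ and $\sum_{j\ge3}q_j=3q_3/(\gamma-1)$. Thus $4\pi_4/\pi_3=4-\gamma$, and
$$\theta(q)\ge\frac{3(5-\gamma)}{4(\gamma-1)}\,q_3\,p^{\gamma-1},\qquad\text{with equality exactly when }\gamma\ge3 .$$
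The example of Section II has $\gamma=3$, $q_3=2/3$ and $\ell_q(x)=-4\ln x-2$. Hence $p=e^{-1/2}$ and $\theta=1/(2e)$.

*Degrees three and four.* If $q_4=r$ and $q_3=1-r$, then $p=(3+5r)/(3+9r)$ and
$$\theta(q)\ge\frac{(3+5r)^3}{108(1+3r)^2},\qquad\text{with equality exactly when } r\le\frac{4\sqrt3-3}{13}.$$

We have not determined $\theta(q)$ when $4\pi_4>\pi_3$, nor the true exponent in (11). Whether replica symmetry breaks just above $d_c$ also remains open.

The appendices contain the remaining proofs. Appendix A proves Proposition 4, Appendix B proves Lemmas 5, 7 and 9, Appendix C proves Lemma 8, and Appendix D proves (11).

## Appendix A: Proof of the lower bound

We combine (3) with the random-walk interpolation of Salez [15], in the form given by Lelarge and Oulamara [20].

A *partial instance* consists of $a$ edges and $b$ further half-edges carrying prices. The other $r=2M-2a-b$ half-edges are *free* and are ignored. A priced half-edge is either accepted, which adds one to the load of its vertex, or paid for. The cost of the instance is the minimum of the number of vertices of load at least 2 plus the prices paid. Let $F(a,b)$ be the mean cost when the edges and priced half-edges are chosen uniformly and the prices are i.i.d. with law $\mu$. With $k_v$ the degree of $v$,
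$$F(M,0)=\mathbb E\,\Phi(G_N),\qquad F(0,2M)=\sum_v\mathbb E\,\psi(U_1,\dots,U_{k_v}),\qquad 0\le F\le N.$$

Fix an instance with $r\ge2$. For a free half-edge $h$, let $u_h\in[0,1]$ be the increase in cost caused by one extra unit of load at its vertex. As in (3), pairing $h$ with $h'$ adds exactly $\min(u_h,u_{h'})$. Giving $h$ the price $U$ adds exactly $\min(u_h,U)$.

Let $\varphi(y)$ be the fraction of free half-edges with $u_h>y$, and let $\bar\mu(y)=\mathbb P(U_1>y)$. A new random price adds $\int_0^1\varphi\bar\mu$ on average. A new random edge adds on average
$$\int_0^1\varphi\,\frac{r\varphi-1}{r-1}\ \ge\ \int_0^1\varphi^2-\frac1r\ \ge\ 2\int_0^1\varphi\bar\mu-\kappa-\frac1r,$$
where $\kappa=\int_0^1\bar\mu^2=\mathbb E\min(U_1,U_2)$. Averaging over the instance and rearranging gives
$$\tfrac12F(a+1,b)+\tfrac12F(a,b)\ge F(a,b+1)-\frac\kappa2-\frac1{2r}. \tag{A1}$$

Put $R=\lceil M^{2/3}\rceil$ and $T=2M-2R$. Let $a_i$ be the number of heads in the first $i$ tosses of a fair coin. The number of free half-edges in the state $(a_i,T-i)$ is a simple random walk started at $2R$. Let $\tau$ be the first time it is at distance $R$ from its start, or $T$ if that is earlier. Kolmogorov's inequality gives $\mathbb P(\tau<T)\le T/R^2=O(M^{-1/3})$. Summing (A1) up to time $\tau$ gives
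$$\mathbb E\,F(a_\tau,T-\tau)\ge F(0,T)-T\Big(\frac\kappa2+\frac1{2R}\Big)\ge F(0,2M)-M\kappa-O(M^{2/3}).$$
Adding edges cannot lower the cost, so the left side is at most $F(M,0)+N\,\mathbb P(\tau<T)$. Divide by $N$ and let $N\to\infty$. ∎

## Appendix B: Analysis of the messages

### 1. Convergence (Lemma 5)

On $\mathcal T$, let $h$ be a half-edge pointing away from the root. The sequence $(\sigma_h^t)_t$ depends only on $\sigma^0_h$ and on the labelled subtree behind $h$. So these sequences are i.i.d. for half-edges leading to disjoint subtrees. By (1) and (4), $\mathbb P(\mathrm{Bin}(\widetilde D,p)\in\{1,2\})=p$. By induction each $\sigma_h^t$ is Bernoulli($p$). The output of a half-edge depends only on the other inputs at its vertex, so local convergence gives the stated frequencies of scores and types.

Put $\delta_t=\mathbb P(\sigma_h^t\ne\sigma_h^{t+1})$. Every inconsistent edge contains a half-edge whose input changes at the next step, which gives the bound $(2\delta_t+o(1))M$.

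To show that $\delta_t\to0$ we follow two copies of the recursion, as in the bivariate uniqueness criterion of [21]. The joint law of two Bernoulli($p$) variables is determined by the probability $\delta$ that they differ. Hence $\delta_{t+1}=\Gamma(\delta_t)$, where
$$\Gamma(\delta)=\mathbb P\Big(f\Big(\sum_{i\le\widetilde D}Z_i\Big)\ne f\Big(\sum_{i\le\widetilde D}Z_i'\Big)\Big),\qquad f=\mathbb 1_{\{1,2\}},$$
and the pairs $(Z_i,Z'_i)$ are i.i.d. with that law. The function $\Gamma$ is continuous and $\Gamma(0)=0$.

Replace the $Z_i$ by the $Z'_i$ one at a time. The $i$-th replacement changes $f$ exactly when $Z_i\ne Z'_i$ and the other current entries sum to 0 or 2. Those entries are i.i.d. Bernoulli($p$), independent of the $i$-th pair. By (4) and (1), the mean number of changes is
$$\delta\,\frac{2\pi_2+12\pi_4}{2\pi_2+3\pi_3}\le\delta .$$
Now $\Gamma(\delta)$ is the probability that the number of changes is odd. If $\delta>0$, there are at least two changes with positive probability: take $\widetilde D\ge2$, $Z=(1,0,\dots,0)$ and $Z'=(0,1,\dots,1)$. So $\Gamma(\delta)<\delta$ for $\delta>0$, and $\delta_t$ decreases to 0. ∎

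### 2. The number of constraints (Lemma 7)

Put $\beta=2\pi_2/(dp^2)$. By (1), $1-\beta=3\pi_3/(dp^2)>0$.

An edge of $H$ at the root of $\mathcal T$ comes from a path $v_0,\dots,v_k$ starting there. The off-path inputs sum to 3 at $v_0$ and at $v_k$, and to 0 at each interior vertex. These inputs lead to disjoint subtrees, so they are i.i.d. Bernoulli($p$). By (4), the expected number of paths with these off-path sums is
$$\sum_{k\ge1}\frac{4\pi_4}{p}\,\beta^{k-1}\,\frac{4\pi_4}{dp}=\frac{16\pi_4^2}{3\pi_3}.$$
The $H$-degree, taken to be 0 outside $A_0$, is a bounded function of a bounded neighbourhood. Its average is $2e(H)/N$, so local convergence gives (8).

In the same way, the expected number of paths of length $k$ from the root inside $V_0$ is at most $d\beta^{k-1}$. So the root almost surely lies in no infinite component of $\mathcal T[V_0]$. For fixed $t$, the second and third conditions defining $X$ therefore have limiting frequency tending to 0 as $L\to\infty$. The fourth holds for $o(N)$ vertices, and the first for at most $(4\delta_t+o(1))M$. ∎

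### 3. The number of approximate fixed points (Lemma 9)

Let $\mathsf H=-p\ln p-(1-p)\ln(1-p)$. Below, $o_\zeta(M)$ denotes a term that, divided by $M$, tends to 0 as $M\to\infty$ and then $\zeta\to0$.

A $\zeta$-good $\sigma$ has within $2\zeta M$ of $2Mp$ inputs equal to 1. There are $\exp(2M\mathsf H+o_\zeta(M))$ such vectors. Fix one with the required type counts. Choose the set of $z\le2\zeta M$ half-edges that will lie in inconsistent edges; there are $\exp(o_\zeta(M))$ choices.

Let $m_{ab}$ count the other half-edges of type $ab$. A compatible pairing requires $m_{01}=m_{10}$, and the number of such pairings is at most
$$(z-1)!!\,(m_{00}-1)!!\,(m_{11}-1)!!\;m_{01}!\ \le\ \sqrt{z!\,m_{00}!\,m_{01}!\,m_{10}!\,m_{11}!}\,.$$
There are $(2M-1)!!\ge\sqrt{(2M)!/(2M)}$ pairings in all. So a compatible one occurs with probability at most
$$\sqrt{2M}\binom{2M}{z,\,m_{00},\,m_{01},\,m_{10},\,m_{11}}^{-1/2}=\exp(-2M\mathsf H+o_\zeta(M)),$$
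because the law $(p_ap_b)$ has entropy $2\mathsf H$. The product of the three factors is $\exp(o_\zeta(M))$. ∎

## Appendix C: Constrained cubic decycling

### 1. The procedure

Set $\eta=\varepsilon^3/19$. The procedure keeps a set $A$ of active vertices, initially $A_0$, and a set $Q$ of loose half-edges, initially $Q_0$. To *take* an active vertex is to move it from $A$ to $S_3$ and add its three half-edges to $Q$. All choices follow a fixed rule that does not look at the unrevealed pairing.

First, while $H[A]$ has a vertex of degree greater than $1/\eta$, take one. Then repeat the following moves while $|A|\ge\varepsilon n$.

- **Restart.** If $Q$ is empty, take an active vertex, choosing one that is not isolated in $H[A]$ if possible.
- **Exposure.** Otherwise pick $h\in Q$ and reveal its partner $h'$. Give their edge to $h$ and delete both half-edges. If $h'$ was loose, call the move a *collision*. If $h'$ belonged to an active vertex $w$, take all active $H$-neighbours of $w$, remove $w$ from $A$, and smooth it. We say that $w$ is *kept*.

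At the end, take all vertices that are still active.

When a vertex is kept, its active $H$-neighbours are taken. So no two kept vertices are adjacent in $H$, and $S_3$ is a vertex cover. Assign the edges left at the end arbitrarily and undo the moves. Deleted edges go to loose half-edges, and each kept vertex receives exactly one edge when its smoothing is undone. The running time is linear in the input size.

### 2. The size of the output

Between two moves, let $s$, $k$ and $x$ count the taken vertices, kept vertices and collisions. Then
$$|A|=n-s-k,\qquad |Q|=|Q_0|+3s-k-2x. \tag{C1}$$
In particular $k\le\eta n+3s$, so $|A|\ge n-4s-\eta n$.

If $H[A]$ still has an edge, then every vertex taken so far removed at least one edge from $H[A]$. Hence
$$6\,e(H[A])\le6\,e(H)-6s\le n+6\eta n-6s\le|A|+7\eta n. \tag{C2}$$
The bound $6\,e(H[A])\le|A|+7\eta n$ is trivial when $H[A]$ has no edge.

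Given the past, the current pairing is uniform, since exposure and smoothing both preserve uniformity. A collision changes $|Q|$ by $-2$. In any other exposure $w$ is uniform in $A$, and $|Q|$ changes by at most $3\deg_{H[A]}(w)-1$. By (C2), the conditional mean change of $|Q|$ in an exposure is at most $7\eta/\varepsilon$. The change is bounded in absolute value by $3/\eta$. Each exposure deletes an edge, so there are at most $2n$ of them.

Apply Azuma's inequality to each run of consecutive exposures, and take a union bound over the $O(n^2)$ runs. Except with exponentially small probability, the changes in every run sum to at most $14\eta n/\varepsilon+\eta n$.

The preliminary step takes at most $\eta\,e(H)\le\eta n$ vertices, so it ends with $|Q|\le4\eta n$. A restart ends with $|Q|=3$. Therefore, with exponentially small failure probability,
$$|Q|\le19\eta n/\varepsilon=\varepsilon^2n$$
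throughout the moves.

While this bound holds, an exposure is a collision with conditional probability at most $|Q|/(3|A|)\le\varepsilon/3$. A second use of Azuma's inequality gives $x\le\varepsilon n$, again with exponentially small failure probability. When the moves stop, (C1) and $k\le n-s$ give
$$4s\le n+2x+|Q|\le(1+3\varepsilon)n.$$
Fewer than $\varepsilon n$ vertices are taken afterwards, so $|S_3|\le(\frac14+2\varepsilon)n$. All constants depend only on $\varepsilon$. ∎

## Appendix D: The transition at $2e/3$

Let $q$ be Poisson with mean $d_c+\Delta$. Then $4\pi_4-\pi_3=\pi_3(\lambda-1)$ is of exact order $\Delta$.

*Lower bound.* The third derivative of $\mathcal B(\mu_s)$ in $s$ is bounded uniformly for small $s$ and $\Delta$. By (7),
$$\theta-\theta_*\ge c\Delta s^2-O(s^3)$$
for some $c>0$. Take $s$ to be a small constant times $\Delta$.

*Upper bound.* We write $q$ as the average of two solvable distributions. For a signed sequence $\nu$ with generating function $g_\nu$, define $\ell_\nu$ by (5) and put
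$$\chi_\nu(x)=xg_\nu^{(4)}(1-x)-g_\nu'''(1-x).$$
Both are linear in $\nu$. For a supercritical distribution, $4\pi_4-\pi_3=p^3\chi(p)/6$. In particular $\ell_q(p)=0$ and $\chi_q(p)=O(\Delta)$.

For small $\alpha>0$ we seek $\nu$ supported on $\{0,\dots,7\}$ with $g_\nu(1)=0$ and
$$\ell_{q\pm\nu}(p\pm\alpha)=\chi_{q\pm\nu}(p\pm\alpha)=0,$$
where the signs are matched. For $f\in\{\ell,\chi\}$ these equations are equivalent to
$$\frac{f_\nu(p+\alpha)+f_\nu(p-\alpha)}2=-\frac{f_q(p+\alpha)-f_q(p-\alpha)}2=O(\alpha),$$
$$\frac{f_\nu(p+\alpha)-f_\nu(p-\alpha)}{2\alpha}=-\frac{f_q(p+\alpha)+f_q(p-\alpha)}{2\alpha}=O\Big(\alpha+\frac\Delta\alpha\Big).$$
As $\alpha,\Delta\to0$, the five linear functionals of $\nu$ on the left tend to $g_\nu(1)$, $\ell_\nu(p)$, $\ell'_\nu(p)$, $\chi_\nu(p)$ and $\chi'_\nu(p)$, with $p=1/d_c$.

These limits are linearly independent. Indeed, by Hermite interpolation, $g_\nu(1)$, $g'_\nu(1)$ and $g_\nu^{(j)}(1-p)$ for $0\le j\le5$ are independent coordinates. Only $\ell_\nu(p)$ involves $g''_\nu(1-p)$, and only $\chi'_\nu(p)$ involves $g_\nu^{(5)}(1-p)$. The functionals $\ell'_\nu(p)$ and $\chi_\nu(p)$ are independent combinations of the third and fourth derivatives.

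So there is a solution $\nu$ of norm $O(\alpha+\Delta/\alpha)$. Take $\alpha=K\Delta$ with $K$ a large constant. For small $\Delta$, both $q\pm\nu$ are probability distributions with full support. They are supercritical, since $\ell_{q\pm\nu}$ is strictly decreasing and vanishes at $p\pm\alpha$. They satisfy $4\pi_4=\pi_3$. Convexity of $\theta$ and Theorem 1 give
$$\theta(q)\le\tfrac12B_{q+\nu}(p+\alpha)+\tfrac12B_{q-\nu}(p-\alpha).$$
Each $B_{q\pm\nu}$ is stationary at $p\pm\alpha$, so moving both arguments to $p$ changes the right side by $O(\alpha^2)$. Since $B_q(p)$ is linear in $q$, we conclude that $\theta(q)\le\theta_*(q)+O(\Delta^2)$. ∎

## References

[1] A. Braunstein, L. Dall'Asta, G. Semerjian and L. Zdeborová, Network dismantling, *Proc. Natl. Acad. Sci. USA* **113**, 12368 (2016); arXiv:1603.08883.

[2] S. Janson and A. Thomason, Dismantling sparse random graphs, *Combin. Probab. Comput.* **17**, 259 (2008).

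[3] F. Morone and H. A. Makse, Influence maximization in complex networks through optimal percolation, *Nature* **524**, 65 (2015).

[4] H.-J. Zhou, Spin glass approach to the feedback vertex set problem, *Eur. Phys. J. B* **86**, 455 (2013).

[5] A. Guggiola and G. Semerjian, Minimal contagious sets in random regular graphs, *J. Stat. Phys.* **158**, 300 (2015).

[6] L. Zdeborová, P. Zhang and H.-J. Zhou, Fast and simple decycling and dismantling of networks, *Sci. Rep.* **6**, 37954 (2016).

[7] C. Schmidt, H. D. Pfister and L. Zdeborová, Minimal sets to destroy the $k$-core in random networks, *Phys. Rev. E* **99**, 022310 (2019).

[8] S. Bau, N. C. Wormald and S. Zhou, Decycling numbers of random regular graphs, *Random Struct. Alg.* **21**, 397 (2002).

[9] L. Lichev and D. Mitsche, On the decycling number of 4-regular random graphs, arXiv:2003.00538.

[10] P. Haxell, O. Pikhurko and A. Thomason, Maximum acyclic and fragmented sets in regular graphs, *J. Graph Theory* **57**, 149 (2008).

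[11] R. M. Karp and M. Sipser, Maximum matchings in sparse random graphs, *Proc. 22nd FOCS*, 364 (1981).

[12] M. Bauer and O. Golinelli, Core percolation in random graphs: a critical phenomena analysis, *Eur. Phys. J. B* **24**, 339 (2001).

[13] K. Chandrasekaran, C. Chekuri, S. Fiorini, S. Kulkarni and S. Weltge, Polyhedral aspects of feedback vertex set and pseudoforest deletion set, arXiv:2303.12850.

[14] R. van der Hofstad, *Random Graphs and Complex Networks*, Vol. 2 (Cambridge University Press, 2024).

[15] J. Salez, The interpolation method for random graphs with prescribed degrees, *Combin. Probab. Comput.* **25**, 436 (2016); arXiv:1404.6647.

[16] S. Franz and M. Leone, Replica bounds for optimization problems and diluted spin systems, *J. Stat. Phys.* **111**, 535 (2003).

[17] R. Monasson and R. Zecchina, Statistical mechanics of the random $K$-satisfiability model, *Phys. Rev. E* **56**, 1357 (1997).

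[18] D. Achlioptas and A. Coja-Oghlan, Algorithmic barriers from phase transitions, *Proc. 49th FOCS*, 793 (2008).

[19] S. Janson, The probability that a random multigraph is simple, *Combin. Probab. Comput.* **18**, 205 (2009).

[20] M. Lelarge and M. Oulamara, Replica bounds by combinatorial interpolation for diluted spin systems, arXiv:1708.02457.

[21] D. Aldous and A. Bandyopadhyay, A survey of max-type recursive distributional equations, *Ann. Appl. Probab.* **15**, 1047 (2005).
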